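# THE EXACT IMITATION RATE OF DIFFUSION MODELS WITH AHLFORS REGULAR DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite dataset, almost every trajectory of the deterministic score-based flow reaches the data at the rate $\sqrt t$. Liu and Zuazua, who proved this, asked what happens for continuous data. We determine the rate, for the exact score and almost every initial point, for every compactly supported Ahlfors regular distribution of dimension $0<\alpha<d$.

The answer involves the Jones square function $J$ at the generated sample. The rate is $O(\sqrt t)$ if $J$ is finite. Otherwise the upper envelope is exactly $\sqrt{4t\log J}$, with $J$ truncated at scale $\sqrt t$. Within this class, the $\sqrt t$ law therefore holds only for rectifiable data, and every distribution of non-integer dimension obeys the same law of the iterated logarithm. We also prove that a scale-invariant form of the $\sqrt t$ law is equivalent to uniform rectifiability, in every codimension.

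## 1. Introduction

A score-based diffusion model smooths a data distribution $u_0$ by the heat flow, and produces samples by following the gradient of the log-density backward in time [19]. In applications, $u_0$ is believed to lie on a set $S$ of small dimension. The score is then singular at $t=0$, and this singularity pulls the samples onto $S$. Since samplers stop at a positive time, one wants to know how far from $S$ they are at time $t$.

Liu and Zuazua [15] call this the *imitation rate*. When $S$ is finite, they prove that almost every deterministic trajectory satisfies $\|X_t-X_0\|\le C\sqrt t$. For general compact $S$, they obtain this rate for the distance to the convex hull. They expect a rate toward $S$ itself to require geometric assumptions, and leave the question open [15, Remark 3.12 and Section 6.2].

We answer it for Ahlfors regular data, for which balls of radius $r$ centered on $S$ have mass comparable to $r^\alpha$, with $0<\alpha<d$. The class contains densities bounded above and below on compact Lipschitz submanifolds, with or without boundary. It also contains the natural measures of self-similar sets with the open set condition.

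The rate is governed by the square function $J(y,r)$ that Jones introduced for the traveling salesman problem [11]. It sums, over the scales larger than $r$, the squared deviation of the data from a plane near $y$. For the exact score and almost every initial point, either $J(X_0,0)<\infty$ and the $\sqrt t$ law holds, or
$$\limsup_{t\to0^+}\frac{\operatorname{dist}(X_t,S)}{\sqrt{4t\log J(X_0,\sqrt t)}}=1 .$$
Thus $\operatorname{dist}(X_t,S)/\sqrt{2t}$ has the upper envelope of a stationary Ornstein–Uhlenbeck process whose clock is the Jones function, although the flow contains no noise.

### 1.1. Organization

Section 2 introduces the flow and the geometric quantities. Section 3 states the main theorems and compares them with earlier work. Section 4 gives consequences and examples, Section 5 the proofs, and Section 6 some open questions.

## 2. Preliminaries on the generative flow and the data geometry

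### 2.1. Overview of the flow

Let $u_0$ be a probability measure on $\mathbb R^d$ with compact support $S$. Let $u$ solve $\partial_tu=\Delta u$ with initial datum $u_0$, and let $s=\nabla\log u$. We study
$$\frac{dX_t}{dt}=-s(X_t,t),\quad 0<t\le T,\qquad X_T=x_T. \tag{2.1}$$
For positive times the score is smooth and globally Lipschitz in space. The flow maps are therefore diffeomorphisms, and they transport the densities $u(\cdot,t)$ to one another.

Our main tool is the matrix form [9] of the Li–Yau inequality [14]:
$$A:=I_d+2t\operatorname{Hess}\log u\succeq0. \tag{2.2}$$

### 2.2. Ahlfors regular data

Balls are closed unless stated otherwise.

**Assumption A.** The probability measure $u_0$ has compact support $S$, and there are $0<\alpha<d$ and $C_0\ge1$ such that
$$C_0^{-1}r^\alpha\le u_0(B(y,r))\le C_0r^\alpha,\qquad y\in S,\quad 0<r\le1 .$$

Set $k=\lfloor\alpha\rfloor$. For $y\in S$, define
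$$\beta(y,r)^2=\inf_L\frac1{r^{\alpha+2}}\int_{B(y,r)}\operatorname{dist}(z,L)^2\,du_0(z),\qquad J(y,r)=2+\int_r^1\beta(y,\rho)^2\,\frac{d\rho}\rho ,$$
where $L$ ranges over affine $k$-planes. Note that $\beta^2\le C_0$.

Suppose that $\alpha=k$. The measure is *rectifiable* if it is carried by countably many Lipschitz images of $\mathbb R^k$. It is *uniformly rectifiable* if a fixed fraction of the mass of each ball $B(y,r)$, with $y\in S$ and $r\le1$, lies in the image of a $k$-ball of radius $r$ under a map with a fixed Lipschitz constant. We use three known facts about this case.

**(G1)** [18, 20, 2] The measure $u_0$ is rectifiable if and only if $J(y,0)<\infty$ for $u_0$-almost every $y$.

**(G2)** [7] It is uniformly rectifiable if and only if
$$\int_{B(y,r)}\int_0^r\beta(z,\rho)^2\,\frac{d\rho}\rho\,du_0(z)\le Cr^k,\qquad y\in S,\quad 0<r\le1. \tag{2.3}$$

**(G3)** [7], [8, Theorem I.2.4] Let $\mu'$ be $k$-regular and satisfy (2.3), both for radii up to the diameter $D$ of its support $S'$. Call $(x,r)\in S'\times(0,D)$ *$\delta$-bad* if there is no $k$-plane $L$ with
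$$\sup_{S'\cap B(x,r)}\operatorname{dist}(\cdot,L)+\sup_{L\cap B(x,r)}\operatorname{dist}(\cdot,S')\le\delta r .$$
The $\delta$-bad pairs have $d\mu'\,dr/r$-measure at most $CD^k$. Here $C$ depends only on $\delta$, $d$ and the constants in the two hypotheses.

### 2.3. Novelty of the present work

The proofs rest on two estimates for the tube $\{\operatorname{dist}(x,S)\le K\sqrt{2t}\}$.

- *Exits are rare.* Over any range of scales on which $J$ barely increases, however long, nearby trajectories keep their separation in the normal directions. This bounds the exit probability by about $e^{-K^2/2}$ per unit of $J$.
- *Exits must occur.* By (2.2), the flow dissipates the Dirichlet energy of a transported function. For a cutoff of the trajectories that have stayed in the tube, the total dissipation is polynomial in $K$. Each unit of $J$ forces a dissipation of about $e^{-K^2/2}$.

The two exponents agree, which gives the exact constant.

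## 3. Imitation rate and rectifiability

### 3.1. The exact rate

**Theorem 3.1 (Exact imitation rate).** *Let Assumption A hold and let $T>0$. For Lebesgue-almost every $x_T$, the solution of (2.1) has a limit $X_0\in S$, and the following alternative holds.*

(i) *If $J(X_0,0)<\infty$, then $\sup_{0<t\le T}\|X_t-X_0\|/\sqrt t<\infty$.*

(ii) *If $J(X_0,0)=\infty$, then*
$$\limsup_{t\to0^+}\frac{\operatorname{dist}(X_t,S)}{\sqrt{4t\log J(X_0,\sqrt t)}}=\limsup_{t\to0^+}\frac{\|X_t-X_0\|}{\sqrt{4t\log J(X_0,\sqrt t)}}=1. \tag{3.1}$$

**Remark 3.2 (Initialization).** The conclusion holds almost surely for every absolutely continuous law of $x_T$, in particular for any nondegenerate Gaussian. The constant in (3.1) does not depend on that law, or on $T$, $d$, $\alpha$ and $C_0$.

### 3.2. The uniform rate

For $y\in S$ and $0<r\le1$, start (2.1) at time $T=r^2/2$ from a uniform point of $B(y,r)$. Denote the resulting probability by $\mathbb P_{y,r}$, and set
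$$\mathcal M=\sup_{0<t\le T}\frac{\operatorname{dist}(X_t,S)}{\sqrt{2t}} .$$

**Theorem 3.3 (Uniform imitation).** *Under Assumption A, the following are equivalent.*

(a) *The dimension $\alpha$ is an integer and $u_0$ is uniformly rectifiable.*

(b) *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $\mathbb P_{y,r}(\mathcal M>K)\le C_\varepsilon e^{-(1-\varepsilon)K^2/2}$ for all $y$, $r$ and $K>0$.*

(c) *There is $K<\infty$ such that $\inf_{y,r}\mathbb P_{y,r}(\mathcal M\le K)>0$.*

**Remark 3.4 (Self-improvement).** Condition (c) only asks that a fixed fraction of the trajectories stay in some tube. This already forces an integer dimension, large Lipschitz pieces at every scale, and a Gaussian tail for $\mathcal M$.

### 3.3. Related work and our contribution

*State of the art.* The closest result is [15, Theorem 3.11], described above. The late-time dynamics for empirical data is studied further in [4]. Wan, Wang, Mishne and Wang [21] prove convergence of trajectories under geometric hypotheses that cover finite sets and smooth submanifolds. Chewi, Eichinger and Pooladian [5] construct the limiting map in $L^2$ for all data with a second moment. For the stochastic sampler on closed $C^2$ manifolds, Alieva, Iyer, Novikov and Ryzhik [1] prove an almost sure bound $O(\sqrt{t\log(1/t)})$. They allow relative errors in the score, which we do not.

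*Comparison and novelty.* These works give convergence or upper bounds. Theorems 3.1 and 3.3 add matching lower bounds and recover the geometry from the dynamics, without any smoothness assumption.

Several ingredients are borrowed. The monotonicity (5.2) below is the mechanism behind Lipschitz bounds for heat flow maps [12, 17]. The decomposition into trees and the replacement of stopping cubes by discs follow the methods of David and Semmes [7, 8]. The comparison of least-squares errors with volumes of simplices appears in [13]. Formula (3.1) is analogous to the laws of the iterated logarithm for conformal maps and harmonic functions [16, 3].

## 4. From manifolds to fractals

**Corollary 4.1.** *Let Assumption A hold.*

(i) *The bound $\operatorname{dist}(X_t,S)=O(\sqrt t)$ holds for almost every $x_T$ if and only if $\alpha$ is an integer and $u_0$ is rectifiable.*

(ii) *If $\alpha$ is not an integer, then for almost every $x_T$,*
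$$\limsup_{t\to0^+}\frac{\operatorname{dist}(X_t,S)}{\sqrt{4t\log\log(1/t)}}=1 .$$

*Proof.* If $\alpha>k$, estimate (5.6) below gives $\beta\ge c$ at all scales $r\le1$. Hence $J(y,r)\asymp1+\log(1/r)$, which proves (ii). If $x_T$ has law $u(\cdot,T)$, then $X_0$ has law $u_0$. So (i) follows from (ii), Theorem 3.1 and (G1). ∎

**Example 4.2 (Intermediate rates).** Let $I=\{n_1<n_2<\dots\}$ be an infinite set of positive even integers. Let $a_1,a_2,\dots$ be independent fair bits, and let $u_0$ be the law of
$$\Big(\sum_{n\ge1}a_n2^{-n},\ \sum_{n\in I}a_n2^{-n}\Big)\in\mathbb R^2 .$$
The first marginal is uniform, and fixing $n$ bits leaves a piece of diameter at most $2^{1-n}$. So Assumption A holds with $\alpha=1$.

For each $i$, the support lies in horizontal strips of width $\frac43 2^{-n_{i+1}}$, separated by at least $\frac23 2^{-n_i}$. Hence $\beta(y,r)\le C2^{-n_{i+1}}/r$ for $r<2^{-n_i}/3$. On the other hand, the bits $a_{n_i}$ and $a_{n_i+1}$ move the point in the directions $(1,1)$ and $(1,0)$. Hence $\beta(y,r)\ge c$ when $4\le2^{n_i}r\le8$. It follows that
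$$J(y,r)\asymp1+\#\{n\in I:2^{-n}\ge r\}.$$

For $n_i=2^i$, the envelope is $\sqrt{4t\log\log\log(1/t)}$. Sparser sets $I$ make the $\sqrt t$ law fail arbitrarily slowly. In particular, the dimension alone does not determine the rate.

## 5. Proofs of main results

### 5.1. Notation and a priori estimates

Write $\mu=u_0$. The constants $c,C$ depend only on $d,\alpha,C_0$, unless a further dependence is indicated. Every ball of radius $r$, with any center, has mass at most $Cr^\alpha$.

**The flow.** We use the variables $\sigma=\sqrt{2t}$ and $\tau=\log(1/\sigma)$, and write $X_\sigma$ and $p_\sigma=u(\cdot,\sigma^2/2)$. Let $\mathbb P$ be the probability on trajectories under which each $X_\sigma$ has density $p_\sigma$. Its null sets are the Lebesgue-null sets of initial points. Upper bounds on probabilities may be read as bounds on outer measure.

For a finite measure $\nu$, define the symmetric matrix $\Gamma(\nu)$ by
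$$\langle\Gamma(\nu)v,v\rangle=\inf_{a\in\mathbb R}\int(\langle v,z\rangle-a)^2\,d\nu(z).$$
It is increasing in $\nu$. Put $\Sigma(z,\rho)=\rho^{-\alpha-2}\Gamma(\mu|_{B(z,\rho)})$. With eigenvalues in decreasing order, $\beta^2=\sum_{i>k}\lambda_i(\Sigma)$.

Let $\pi_{x,\sigma}$ be the probability proportional to $e^{-\|x-z\|^2/2\sigma^2}d\mu(z)$, and let $m(x,\sigma)$ be its mean. Direct differentiation gives
$$\frac{dX}{d\sigma}=\xi:=\frac{X-m}{\sigma}=-\sigma\nabla\log p_\sigma,\qquad A=\nabla m=\sigma^{-2}\Gamma(\pi_{x,\sigma}). \tag{5.1}$$
For two trajectories, set $V=(X-X')/\sigma$, and let $\bar A$ be the average of $A$ on the segment $[X,X']$. Then
$$\frac{dV}{d\tau}=\bar AV,\qquad\text{so $\|V\|$ is nondecreasing in $\tau$.} \tag{5.2}$$
We call $h(x,\sigma)=\operatorname{dist}(x,S)/\sigma$ the *height*.

**Lemma 5.1 (A priori estimates).** *Let $x\in\mathbb R^d$, $0<\sigma\le1$, $h=h(x,\sigma)$, $z\in S$ and $\rho>0$. Then*
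$$c(1+h)^{-\alpha}\le\sigma^{d-\alpha}e^{h^2/2}p_\sigma(x)\le C(1+h)^\alpha, \tag{5.3}$$
$$\|\xi\|\le h+C_1,\qquad |dh/d\tau|\le2h+C_1\ \text{ along trajectories}, \tag{5.4}$$
$$p_\sigma(x)A(x,\sigma)\succeq c\,\sigma^{-d-2}\rho^{\alpha+2}e^{-(\|x-z\|+\rho)^2/2\sigma^2}\,\Sigma(z,\rho), \tag{5.5}$$
$$\lambda_j(\Sigma(z,\rho))\ge c\quad\text{if }\rho\le1\text{ and }j<\alpha+1. \tag{5.6}$$
*If $K$ is large, $0<a\le a'\le\min(1,K^3a)$, and $B$ is a ball of radius at most $K^3a$, then*
$$\mathbb P\big(\exists\,\sigma\in[a,a']:X_\sigma\in B,\ h(X_\sigma,\sigma)=K\big)\le a^\alpha e^{-K^2/2+2K}. \tag{5.7}$$

The proof is given in Section 5.5.

**Cubes.** By [6, 10], there are nested finite Borel partitions $\mathcal Q_n$ of $S$, $n\ge0$, and points $z_Q\in Q$, such that
$$S\cap B(z_Q,\ell(Q)/C_2)\subset Q\subset B(z_Q,C_2\ell(Q)),\qquad \ell(Q):=2^{-n}\ \text{ for }Q\in\mathcal Q_n .$$
Cubes are labelled by their generation, and $Q\subseteq Q'$ means that $Q$ is $Q'$ or one of its descendants. Let $Q_n(y)$ be the cube of $\mathcal Q_n$ containing $y$, and set $M=2+2C_2$. Define
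$$\bar\beta(y,r)^2=\int_r^\infty\frac r\rho\,\beta(y,\rho)^2\frac{d\rho}\rho,\qquad b_Q=\bar\beta(z_Q,\ell(Q))^2,\qquad\mathcal J(Q)=\sum_{Q'\supseteq Q}b_{Q'} .$$

The quantity $r^{\alpha+2}\beta(y,r)^2$ increases with the ball. Hence $\beta\le C\bar\beta\le C$. Also, $\bar\beta(y,r)$ changes by a bounded factor when $r$ changes by a bounded factor and $y$ moves by $O(r)$. By Fubini's theorem, for $y\in Q\subseteq Q'$,
$$1+\mathcal J(Q)-\mathcal J(Q')\asymp1+\int_{\ell(Q)}^{\ell(Q')}\beta(y,\rho)^2\frac{d\rho}\rho. \tag{5.8}$$
Likewise, for $y,y'\in S$, $r'\le r\le1$ and $\|y-y'\|\le Rr$,
$$J(y',r')\le C_RJ(y,r)+C_0\log(r/r'). \tag{5.9}$$
Finally, let
$$\mathcal C=\sup_Q\frac1{\mu(Q)}\sum_{Q'\subseteq Q}b_{Q'}\mu(Q')\in[0,\infty].$$
By (5.6), (5.8) and (G2), condition (a) of Theorem 3.3 is equivalent to $\mathcal C<\infty$.

### 5.2. Proof of Theorem 3.1: the upper bound

Fix $y_0\in S$ and $r_0\in(0,1]$. Let $\ell_0$ be the power of two in $(r_0/2,r_0]$.

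Consider a trajectory with $\|X_{r_0}-y_0\|<Kr_0$. Its height at $r_0$ is less than $K$. If the height later reaches $K$, let $\sigma_*$ be the largest $\sigma<r_0$ at which it does so. The exit is *early* if $K\sigma_*>\ell_0$. Otherwise we say that the trajectory *exits at $Q$* when $\ell(Q)/2<K\sigma_*\le\ell(Q)$ and $Q$ contains a point of $S$ nearest to $X_{\sigma_*}$.

Let $K\ge C_1$. By (5.4), a trajectory that exits at some $Q'\subseteq Q$ satisfies
$$\|X_\sigma-z_Q\|\le MK\sigma\qquad\text{for }\max\{\sigma_*,\ell(Q)/(2K)\}\le\sigma\le r_0. \tag{5.10}$$

**Proposition 5.2 (Exit estimate).** *Let $\varepsilon\in(0,1)$, $K\ge K_0(\varepsilon)$ and $N\in[0,\infty]$. Consider the trajectories with $\|X_{r_0}-y_0\|<Kr_0$ that exit early or at a cube with $\mathcal J(Q)\le N$. Their probability is at most*
$$r_0^\alpha\,\big(1+\min\{N,\mathcal C\}\big)\,e^{-(1-\varepsilon)K^2/2}.$$

We need two lemmas for the case $\alpha=k$. Both are proved in Section 5.5.

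**Lemma 5.3 (Normal rigidity).** *Let $\alpha=k$, let $K$ be large, and let $y\in S$ and $0<\sigma_2<\sigma_1\le1/K$. Assume that*
$$\sup_{[\sigma_2,\sigma_1]}\bar\beta(y,K\sigma)^2+\int_{\sigma_2}^{\sigma_1}\bar\beta(y,K\sigma)^2\frac{d\sigma}\sigma\le e^{-K/2}.$$
*Then there is a $k$-plane $L$ with the following properties.*

(i) *The set $S\cap B(y,22MK\sigma_2)$ lies within $\sigma_2$ of $L$.*

(ii) *Let $X,X'$ be trajectories that lie in $B(y,MK\sigma)$ for all $\sigma\in[\sigma_2,\sigma_1]$, with $\|X_{\sigma_1}-X'_{\sigma_1}\|\le\sigma_1$. Then $|\operatorname{dist}(X_{\sigma_2},L)-\operatorname{dist}(X'_{\sigma_2},L)|\le2\sigma_2$.*

A trajectory can also gain height inside a hole of a flat set, and $\beta$ does not detect such holes. Call $Q$ *$\delta$-full* if some $k$-plane $L'$ meets $B(z_Q,M\ell(Q))$ and $L'\cap B(z_Q,10M\ell(Q))$ lies within $\delta\ell(Q)$ of $S$.

**Lemma 5.4 (Packing of holes).** *Let $\alpha=k$, $\delta\in(0,1)$, and let $Q_0$ be a cube. Sum $\mu(Q)$ over the cubes $Q\subseteq Q_0$ that satisfy $\mathcal J(Q)-\mathcal J(Q_0)\le1$ and are not $\delta$-full. The sum is at most $C_\delta\mu(Q_0)$.*

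*Proof of Proposition 5.2.* Let $\eta=e^{-K}$ and $\delta=\varepsilon/100$. For $\ell(Q_0)\le\ell_0$, define the tree
$$\mathcal T(Q_0)=\{Q\subseteq Q_0:\mathcal J(Q)-\mathcal J(Q_0)\le\eta\}.$$

**Step 1** (One tree). We claim that, for $K$ large,
$$\mathbb P\big(\text{exit at a cube of }\mathcal T(Q_0)\big)\le C_\delta K^Ce^{-(1-7\delta)^2K^2/2}\mu(Q_0). \tag{5.11}$$
By (5.7), the exits at a single cube $Q$ have probability at most $Ce^{-K^2/2+2K}\mu(Q)$. If $\alpha>k$, then $b_Q\ge c>\eta$ for all $Q$, so the tree consists of $Q_0$ alone and we are done.

Let $\alpha=k$. The single-cube bound and Lemma 5.4 account for $Q_0$ and for the cubes that are not $\delta$-full.

Put $\sigma_1=\ell(Q_0)/K$. By (5.10), the positions at time $\sigma_1$ of the remaining trajectories are covered by $CK^d$ sets of diameter $\sigma_1$. Fix one such set $U$. Let $\mathcal F$ be the family of $\delta$-full cubes of $\mathcal T(Q_0)\setminus\{Q_0\}$ at which some trajectory with $X_{\sigma_1}\in U$ exits.

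Let $Q$ be a maximal cube of $\mathcal F$, and write $\ell=\ell(Q)$. Choose one trajectory $X$ through $U$ that exits at $Q$, and let $\sigma_2$ be its exit time. By the definition of the tree, the quantity in the hypothesis of Lemma 5.3, with $y=z_Q$, is at most $C\eta$. Let $L$ be the plane given by that lemma.

Since $\sigma_2\le\delta\ell$, the disc $L'\cap B(z_Q,10M\ell)$ lies within $2\delta\ell$ of $L$. Its orthogonal projection on $L$ therefore covers $L\cap B(z_Q,2M\ell)$, so this last set lies within $3\delta\ell$ of $S$. Together with Lemma 5.3(i), this gives
$$\operatorname{dist}(x,L)-\sigma_2\le\operatorname{dist}(x,S)\le\operatorname{dist}(x,L)+3\delta\ell,\qquad x\in B(z_Q,M\ell).$$

Now let $X'$ be any trajectory through $U$ that exits at a strict descendant of $Q$. Both $X$ and $X'$ satisfy (5.10) on $[\sigma_2,\sigma_1]$. Since $X_{\sigma_2}$ has height $K$ and $\ell<2K\sigma_2$, Lemma 5.3(ii) yields
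$$h(X'_{\sigma_2},\sigma_2)\ge K-6\delta K-3\ge(1-7\delta)K .$$
The time $\sigma_2$ does not depend on $X'$, and $X'_{\sigma_2}\in B(z_Q,M\ell)$. By (5.3), all these trajectories together have probability at most $K^Ce^{-(1-7\delta)^2K^2/2}\mu(Q)$.

Add the exits at $Q$ itself. Summing over the maximal cubes, which are disjoint, and then over $U$ gives (5.11).

**Step 2** (Summation over trees). By (5.7), early exits have probability at most $r_0^\alpha e^{-K^2/2+2K}$. By (5.10), all other exits occur inside at most $CK^d$ cubes $Q_1$ with $\ell(Q_1)=\ell_0$.

Fix such a $Q_1$. For each integer $0\le n\le N/\eta$, take the maximal cubes $Q_0\subseteq Q_1$ with $\mathcal J(Q_0)-\mathcal J(Q_1)\ge n\eta$. Their trees cover all $Q\subseteq Q_1$ with $\mathcal J(Q)\le N$. A point $y\in Q_1$ lies in such a cube for at most
$$1+\eta^{-1}\min\Big\{N,\sum_{y\in Q\subseteq Q_1}b_Q\Big\}$$
values of $n$. So their total mass is at most $(1+e^K\min\{N,\mathcal C\})\mu(Q_1)$. Summing (5.11) proves the proposition. ∎

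We now deduce the upper bounds in Theorem 3.1. Fix $\varepsilon\in(0,1/2)$. Apply the proposition with $r_0=1$, $K=n$ and $N=N_n:=e^{(1-2\varepsilon)n^2/2}$, and use the Borel–Cantelli lemma. Almost every trajectory then has an index $n_0$ with the following property: if a height $n\ge n_0$ is first reached at $\sigma_n$, the exit occurs at a cube $Q^n$ with $\mathcal J(Q^n)>N_n$.

Let $\bar h(\tau)$ be the maximal height on $[0,\tau]$. Since $\mathcal J(Q^n)\le C(1+\log(1/\sigma_n))$, we have $\bar h(\tau)=O(\sqrt{\log\tau})$. By (5.4), the limit $X_0\in S$ exists, and
$$\frac{\|X_\sigma-X_0\|}\sigma\le C_1+\int_0^\infty\bar h(\tau+v)e^{-v}\,dv. \tag{5.12}$$
In particular, $X_0$ has law $\mu$ under $\mathbb P$.

Given $\tau$, choose $\tau'\ge\tau$ maximizing $e^{-\tau'/2}(1+\bar h(\tau'))$, and put $n=\lfloor\bar h(\tau')\rfloor$. Then $\bar h(\tau)\le n+1$ and $\tau'-\tau\le2\log(n+2)$.

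Suppose that $n\ge n_0$, and let $\tau_n=\log(1/\sigma_n)\le\tau'$. By the choice of $\tau'$, we have $\bar h(\tau_n+v)\le(n+2)e^{v/2}$ for $v\ge0$. So (5.12) gives $\|X_0-z_{Q^n}\|\le C\ell(Q^n)$. By (5.8) and (5.9),
$$N_n\le CJ(X_0,e^{-\tau'})\le CJ(X_0,e^{-\tau})+C\log(n+2).$$
Whether or not $n\ge n_0$, it follows that
$$\bar h(\tau)\le(1-2\varepsilon)^{-1/2}\sqrt{2\log J(X_0,e^{-\tau})}+C',$$
where $C'$ depends on $\varepsilon$ and on the trajectory. By (5.9) and (5.12), the same bound holds for $\|X_\sigma-X_0\|/\sigma$, with a larger $C'$.

This proves (i). Letting $\varepsilon\to0$ along a sequence shows that both upper limits in (3.1) are at most $1$.

### 5.3. Proof of Theorem 3.1: the lower bound

Fix again $y_0\in S$ and $r_0\le1$. For $\sigma\le r_0$, let $X$ be the trajectory with $X_\sigma=x$, and set
$$H(x,\sigma)=\max\Big\{\frac{\|X_{r_0}-y_0\|}{r_0},\ \max_{\sigma\le\rho\le r_0}h(X_\rho,\rho)\Big\}.$$
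By (5.2),
$$|H(x,\sigma)-H(x',\sigma)|\le\|x-x'\|/\sigma. \tag{5.13}$$

**Lemma 5.5 (Energy estimate).** *For each $K\ge1$ there is a measurable $g:\mathbb R^d\times(0,r_0]\to[0,1]$, Lipschitz in $x$ for each $\sigma$, with $g=1$ on $\{H\le K\}$ and $g=0$ on $\{h\ge K+3\}$, such that*
$$\int_0^{r_0}\int_{\mathbb R^d}\mathcal D\,dx\,\frac{d\sigma}\sigma\le CK^{d+1}r_0^\alpha,\qquad\mathcal D:=\sigma^2\langle A\nabla g,\nabla g\rangle\,p_\sigma. \tag{5.14}$$

*Proof.* Let $\psi_\sigma$ be the indicator of $\{h(\cdot,\sigma)\le K+1\}$, mollified at radius $\sigma$. It equals $1$ where $h\le K$ and $0$ where $h\ge K+2$. By (5.1) and (5.4),
$$\sigma^2|\operatorname{div}(p_\sigma\nabla\psi_\sigma)|\le CKp_\sigma .$$

Let $g(\cdot,r_0)$ be a $1/r_0$-Lipschitz cutoff, equal to $1$ on $B(y_0,Kr_0)$ and supported in $B(y_0,(K+1)r_0)$. As $\sigma$ decreases, keep $g$ constant along trajectories, except at the times $r_0e^{-nc/K}$, $n\ge1$. At those times, replace $g$ by $\min\{g,\psi_\sigma\}$. For $c$ small, (5.4) shows that $g$ takes the required values.

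Consider the mass $\int gp_\sigma$ and the energy $\mathcal E=\int\|\sigma\nabla g\|^2p_\sigma$. By (5.3), both are initially at most $CK^dr_0^\alpha$.

Between two replacements, the mass is constant. Moreover, $W=\sigma\nabla g$ satisfies $dW/d\tau=-AW$ along almost every trajectory, by duality with the linearization of (5.2). Since $p_\sigma\,dx$ is transported,
$$\frac{d\mathcal E}{d\tau}=-2\int\mathcal D\,dx .$$

At a replacement, put $f=(g-\psi_\sigma)_+$, which is Lipschitz with compact support. The mass decreases by $\int fp_\sigma$. The energy changes by
$$\sigma^2\int_{\{f>0\}}\big(\|\nabla\psi_\sigma\|^2-\|\nabla\psi_\sigma+\nabla f\|^2\big)p_\sigma\le-2\sigma^2\int\langle\nabla\psi_\sigma,\nabla f\rangle p_\sigma\le CK\int fp_\sigma .$$
The total increase of the energy is thus at most $CK$ times the initial mass. Since $\mathcal E\ge0$, (5.14) follows. ∎

We next bound $\mathcal D$ from below. Let $z\in S$, $\Lambda>0$ and $\rho\ge\sigma$, and let $e$ be a unit vector. Suppose that $\Sigma(z,\rho)\succeq\omega\,e\otimes e$, that $g(\cdot,\sigma)=1$ on $B(z,\sigma)$, and that $g(\cdot,\sigma)=0$ on $B(z+\Lambda\sigma e,\sigma)$. The Cauchy–Schwarz inequality on segments parallel to $e$ gives $\int|\partial_eg|^2\ge c\sigma^{d-2}/\Lambda$ over the cylinder joining the two balls. By (5.5),
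$$\int_{B(z,(\Lambda+1)\sigma)}\mathcal D(x,\sigma)\,dx\ge\frac{c\,\omega\rho^\alpha}\Lambda\,e^{-(\Lambda+1+\rho/\sigma)^2/2}. \tag{5.15}$$

To obtain the exact constant, we need segments along which the height grows with slope almost one. Fix $\delta\in(0,1/10)$. An *escape ray of weight $\omega$* is a triple $(z,r,e)$, with $z\in S$, $r>0$ and $\|e\|=1$, such that
$$\operatorname{dist}(z+re,S)\ge(1-2\delta)r,\qquad\Sigma(z,\delta r)\succeq\omega\,e\otimes e .$$
Given $R\ge1$, the ray is *attached to $Q$* if $\|z-z_Q\|\le R\ell(Q)$ and $R^{-1}\le r/\ell(Q)\le R$. Let $\omega(Q)\in[0,C_0]$ be the supremum of the weights of the attached rays, or $0$ if there is none. Set $\Omega_n(y)=\sum_{j\le n}\omega(Q_j(y))$.

**Lemma 5.6 (Escape rays).** *There are $R$ and $C_\delta$, depending on $\delta$, such that for $\mu$-almost every $y$,*
$$\sup_n\big(J(y,2^{-n})-C_\delta\Omega_n(y)\big)<\infty .$$

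The proof is given in Section 5.5. We now finish the proof of Theorem 3.1, taking $r_0=1$.

**Step 1** (Reduction). Suppose that the first upper limit in (3.1) is less than $1$ with positive probability. Then there are $\theta\in(0,1)$, $C_G<\infty$ and an event $G$ with $\mathbb P(G)>0$, on which $J(X_0,0)=\infty$ and
$$H(X_\sigma,\sigma)\le\theta\sqrt{2\log J(X_0,\sigma)}+C_G,\qquad0<\sigma\le1. \tag{5.16}$$
Choose $\delta\in(0,1/10)$ with $\sqrt\theta+4\delta<1$ and $\theta(1+7\delta)^2<1$.

The measure $\nu=\mathbb P(G\cap\{X_0\in\cdot\})$ is nonzero and satisfies $\nu\le\mu$. Apply the Lebesgue differentiation theorem to $d\nu/d\mu$, together with Assumption A and Lemma 5.6. We obtain a set $E$ with $\mu(E)>0$, and constants $n_0$, $c_0>0$ and $C'$, such that for $y\in E$:

- $\Omega_n(y)\to\infty$, and $J(y,2^{-n})\le C'\Omega_n(y)$ for $n\ge n_0$;
- $\nu(B(z,\delta r))\ge c_0r^\alpha$ for every ray $(z,r,e)$ attached to $Q_n(y)$ with $n\ge n_0$.

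Let $K$ be large, let $N=e^{K^2/(2\theta)}$, and take $g$ from Lemma 5.5. Let $\mathcal A$ be the family of cubes $Q_n(y)$ with $y\in E$, $n\ge n_0$ and $\Omega_n(y)\le N$. Then
$$\sum_{Q\in\mathcal A}\omega(Q)\mu(Q)\ge\mu(E)\big(N-C_0(n_0+1)\big). \tag{5.17}$$

**Step 2** (Values of $g$ at the ends of a ray). Let $(z,r,e)$ be attached to $Q\in\mathcal A$, and let $\sigma$ satisfy
$$(1+4\delta)K\le\Lambda:=r/\sigma\le(1+5\delta)K. \tag{5.18}$$
On $B(z+re,\sigma)$, the height is at least $(1-2\delta)\Lambda-1\ge K+3$. So $g=0$ there.

We show that $g=1$ on $B(z,\sigma)$. For every ball $B$ of radius $2\rho$ and every $\sigma'$, the convolution formula gives
$$\int_B\|\xi\|p_{\sigma'}\le C\int\|w\|e^{-\|w\|^2/2}\mu(B-\sigma'w)\,dw\le C\rho^\alpha .$$
A path from outside $B(z,2\rho)$ to $B(z,\rho)$ has length at least $\rho$ inside $B(z,2\rho)$. Therefore
$$\mathbb P\big(X_0\in B(z,\rho),\ X_\sigma\notin B(z,2\rho)\big)\le C\sigma\rho^{\alpha-1}.$$
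For $\rho=\delta r$, the right side is at most $C_\delta r^\alpha/K<c_0r^\alpha$. Hence some trajectory in $G$ has $X_0\in B(z,\delta r)$ and $\|X_\sigma-z\|\le2\delta r\le4\delta K\sigma$.

By (5.9), this trajectory has $J(X_0,\sigma)\le C''N$, with $C''$ independent of $K$ and $Q$. By (5.13) and (5.16), for $x\in B(z,\sigma)$,
$$H(x,\sigma)\le(\sqrt\theta+4\delta)K+O(1)\le K .$$
So $g=1$ on $B(z,\sigma)$.

**Step 3** (Contradiction). For each $Q\in\mathcal A$ with $\omega(Q)>0$, choose an attached ray of weight at least $\omega(Q)/2$. Apply (5.15) with $\rho=\delta r$, noting that $\Lambda+1+\delta\Lambda\le(1+7\delta)K$, and integrate over the range (5.18). The integral of $\mathcal D\,dx\,d\sigma/\sigma$ over the box
$$B(z_Q,3R\ell(Q))\times\big[\ell(Q)/(2RK),\,R\ell(Q)/K\big]$$
is then at least $c_\delta K^{-1}e^{-(1+7\delta)^2K^2/2}\omega(Q)\mu(Q)$.

The overlap of these boxes is bounded independently of $K$. So (5.14) and (5.17) give
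$$\mu(E)\big(e^{K^2/(2\theta)}-C_0(n_0+1)\big)\le C_\delta K^{d+2}e^{(1+7\delta)^2K^2/2}.$$
This is false for large $K$. Since $\operatorname{dist}(X_t,S)\le\|X_t-X_0\|$, both equalities in (3.1) follow. ∎

### 5.4. Proof of Theorem 3.3

By (5.3), $\mathbb P_{y_0,r_0}$ is comparable to the restriction of $r_0^{-\alpha}\mathbb P$ to $\{X_{r_0}\in B(y_0,r_0)\}$. So (a) implies (b), by Proposition 5.2 with $N=\infty$. Clearly (b) implies (c). Assume (c), with $K\ge1$.

**Step 1** (A large set of endpoints). Fix $y_0$ and $r_0$. Consider the trajectories from $B(y_0,r_0)$ with $\mathcal M\le K$. By (5.4), they converge, with $\|X_\sigma-X_0\|\le(K+C_1)\sigma$. Their endpoints form a compact set $E\subset S\cap B(y_0,(K+C_1+1)r_0)$. Since $X_0$ has law $\mu$ under $\mathbb P$, we have $\mu(E)\ge c'r_0^\alpha$, with $c'>0$ independent of $y_0$ and $r_0$.

Let $K'=2K+C_1+1$, and take $g$ from Lemma 5.5 at level $K'$. By (5.13), $g=1$ on $B(y,\sigma)$ for all $y\in E$ and $\sigma\le r_0$.

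**Step 2** (The square function on $E$). Fix such $y$ and $\sigma$. Consider the plane through $y$ spanned by the first $k+1$ eigenvectors of $\Sigma(y,\sigma)$. For $\Lambda_0$ large, depending on $K'$, it contains a point $y+\Lambda\sigma e$ of height at least $K'+4$, with $\|e\|=1$ and $0<\Lambda\le\Lambda_0$. Otherwise $B(y,2\Lambda_0\sigma)$ would contain $c(\Lambda_0/K')^{k+1}$ disjoint balls of radius $\sigma$ centered on $S$. That contradicts Assumption A, because $k+1>\alpha$.

We have $\Sigma(y,\sigma)\succeq d^{-1}\beta(y,\sigma)^2\,e\otimes e$. So (5.15), with $\rho=\sigma$, gives
$$\sigma^\alpha\beta(y,\sigma)^2\le C_K\int_{B(y,(\Lambda_0+1)\sigma)}\mathcal D\,dx .$$
Integrating in $y$ and $\sigma$, and using (5.14), we obtain
$$\int_E\int_0^{r_0}\beta(y,\sigma)^2\frac{d\sigma}\sigma\,d\mu(y)\le C_Kr_0^\alpha .$$

**Step 3** (Iteration). Given a cube $Q$, take $y_0=z_Q$, and let $r_0$ be a small fixed multiple of $\ell(Q)$, so that $E\subset Q$. Put $F_Q(y)=\sum_{y\in Q'\subseteq Q}b_{Q'}$. By Chebyshev's inequality and (5.8), $F_Q\le C'$ on a subset of $Q$ of mass at least $c''\mu(Q)$. The constants do not depend on $Q$.

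The maximal subcubes at which the partial sums of $F_Q$ exceed $C'$ therefore have total mass at most $(1-c'')\mu(Q)$. Repeat the argument inside each of them, as in the John–Nirenberg lemma. Since $b_{Q'}\le C_0$, this gives
$$\mu\{y\in Q:F_Q(y)>n(C'+C_0)\}\le(1-c'')^n\mu(Q).$$
Hence $\mathcal C<\infty$, which is (a). ∎

### 5.5. Proof of technical lemmas

*Proof of Lemma 5.1.* Let $Z(x,\sigma)=\int e^{-\|x-z\|^2/2\sigma^2}d\mu(z)$, so that $p_\sigma=(2\pi\sigma^2)^{-d/2}Z$.

For the lower bound in (5.3), integrate over the ball of radius $\sigma/(1+h)$ around a point of $S$ nearest to $x$. On that ball, $\|x-z\|^2/\sigma^2\le h^2+3$. The upper bound holds for every $\sigma>0$, and follows from
$$Z\le\sum_{n\ge0}e^{-(h+n)^2/2}\mu\big(B(x,(h+n+1)\sigma)\big).$$
The two bounds imply
$$\int e^{(\|x-z\|^2/\sigma^2-h^2)/4}\,d\pi_{x,\sigma}=e^{-h^2/4}\frac{Z(x,\sqrt2\sigma)}{Z(x,\sigma)}\le C(1+h)^{2\alpha}. \tag{5.19}$$
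By Jensen's inequality, $\|\xi\|^2\le h^2+C\log(2+h)$. Since $|dh/d\tau|\le h+\|\xi\|$, this gives (5.4).

Estimate (5.5) follows from (5.1) and the monotonicity of $\Gamma$, by restricting the Gaussian weight to $B(z,\rho)$.

For (5.6), the part of $B(z,\rho)$ within $\varepsilon\rho$ of a $(j-1)$-plane has mass at most $C\varepsilon^{\alpha+1-j}\rho^\alpha$. For a fixed small $\varepsilon$, this is at most half the mass of the ball. Hence $\sum_{i\ge j}\lambda_i(\Sigma)\ge c$.

For (5.7), use (5.4). After reaching height $K$ in $B$, a trajectory stays at height at least $K-1$ for a $\tau$-interval of length $c/K$. During that interval it remains in the concentric ball of radius $2K^3a$. By Fubini's theorem and (5.3), the probability is at most $K^Ca^\alpha e^{-(K-1)^2/2}$. ∎

*Proof of Lemma 5.3.* Write $r=K\sigma$. Let $\hat A(r)=r^{-2}\Gamma(\pi_{y,r})$ and $b(r)=\sum_{i>k}\lambda_i(\hat A(r))$. Apply (5.5) at a point of $S$ nearest to $x$, with $\rho=\sigma/(1+h)$. With (5.3) and (5.6), this gives
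$$\lambda_k(A(x,\sigma))\ge c(1+h)^{-2\alpha-2}\qquad(x\in\mathbb R^d,\ \sigma\le1). \tag{5.20}$$
In particular, $\lambda_k(\hat A)\ge c$.

**Step 1** (The bound $b\le C\bar\beta^2$). Let $\mathsf e_{k+1}$ denote the elementary symmetric function of degree $k+1$ of the eigenvalues. The Cauchy–Binet formula gives
$$\int\|(z_1-z_0)\wedge\dots\wedge(z_{k+1}-z_0)\|^2\,d\nu^{\otimes(k+2)}=(k+2)!\,\nu(\mathbb R^d)\,\mathsf e_{k+1}(\Gamma(\nu)).$$
Apply it to $\nu=e^{-\|z-y\|^2/2r^2}\mu$ and to each $\mu|_{B(y,nr)}$, and use
$$\prod_ie^{-\|z_i-y\|^2/2r^2}\le\sum_{n\ge1}e^{-(n-1)^2/2}\,\mathbf 1\{\text{all }z_i\in B(y,nr)\}.$$
We have $\mathsf e_{k+1}(\hat A)\ge cb$ and $\mathsf e_{k+1}(\Sigma)\le C\beta^2$. Also $\beta(y,nr)^2\le Cn\bar\beta(y,r)^2$. Therefore
$$b(r)\le C\sum_{n\ge1}n^Ce^{-(n-1)^2/2}\beta(y,nr)^2\le C\bar\beta(y,r)^2 .$$

**Step 2** (The normal space). By Step 1, $\hat A$ has a gap of size $c$ after its $k$-th eigenvalue. Let $P(r)$ be the spectral projection on the last $d-k$ eigenvalues, and let $P^\perp=I_d-P$. Both are smooth in $r$.

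With $w=(z-m(y,r))/r$ and $q=\|z-y\|^2/r^2$, we have
$$r\partial_r\hat A=-2\hat A+\int w\otimes w\,\Big(q-\int q\,d\pi_{y,r}\Big)d\pi_{y,r}.$$
The Cauchy–Schwarz inequality and (5.19) give $\|P(r\partial_r\hat A)P^\perp\|\le C\sqrt b$. By the spectral gap, $\|dP/d\tau\|\le C\sqrt b$.

At $r=K\sigma_2$, set $L=m(y,r)+\ker P(r)$. Then $\int\operatorname{dist}(z,L)^2d\pi_{y,r}=r^2b$. If a point of $S\cap B(y,22Mr)$ were farther than $\sigma_2$ from $L$, the ball of radius $\sigma_2/2$ around it would force $b\ge cK^{-\alpha-2}$. Since $b\le Ce^{-K/2}$, this proves (i).

**Step 3** (The matrix $A$ near $y$). Let $\|x-y\|\le Mr$, so that $h=h(x,\sigma)\le MK$. By (5.3),
$$\frac{d\pi_{x,\sigma}}{d\mu}(z)\le CK^{2\alpha}r^{-\alpha}e^{-(\|x-z\|^2-h^2\sigma^2)/2\sigma^2}.$$
The exponential is at most $1$ on $S$. It is at most $e^{-\|z-y\|^2/4\sigma^2}$ when $\|z-y\|\ge4Mr$. Hence $\pi_{x,\sigma}\le CK^{2\alpha}\pi_{y,r}$, and so
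$$\operatorname{tr}(PA(x,\sigma))\le K^Cb .$$
Let $v\in\ker P$ be a unit vector. The space $\mathbb Rv\oplus\operatorname{ran}P$ has dimension $d-k+1$, so the trace of the quadratic form $A$ on it is at least $\lambda_k(A)$. By (5.20) and the smallness of $b$, we get $\langle Av,v\rangle\ge K^{-C}$. Both bounds pass to the average $\bar A$ in (5.2).

**Step 4** (Conclusion). Let $D=\langle\bar AV,V\rangle$. We have $\|V\|\le2MK$, and (5.2) gives $\int D\,d\tau\le2M^2K^2$. By Step 3,
$$K^{-C}\|P^\perp V\|^2\le\langle\bar AP^\perp V,P^\perp V\rangle\le2D+K^Cb .$$
The derivative $dP/d\tau$ exchanges $\ker P$ and $\operatorname{ran}P$. Therefore
$$\Big|\frac d{d\tau}\|PV\|^2\Big|\le2\Big\|\frac{dP}{d\tau}\Big\|\|V\|\|P^\perp V\|+2\langle\bar APV,PV\rangle^{1/2}D^{1/2}\le K^C\big(\sqrt{bD}+b\big).$$
The integral of the right side is at most $K^Ce^{-K/4}$. Since $\|V\|\le1$ at $\sigma_1$, we get $\|PV\|\le2$ at $\sigma_2$. This proves (ii). ∎

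*Proof of Lemma 5.4.* Let $\mathcal T$ consist of the cubes $Q\subseteq Q_0$ with $\mathcal J(Q)-\mathcal J(Q_0)\le1$, down to an arbitrary finite generation. Let $\mathcal S$ be the family of maximal subcubes of $Q_0$ outside $\mathcal T$. It is a partition of $Q_0$.

**Step 1** (A modified measure). For $Q\in\mathcal S$, spread the mass $\mu(Q)$ uniformly on any $k$-disc $\Delta_Q$ with center $z_Q$ and radius $\ell(Q)/(4C_2)$. Call the resulting measure $\mu'$ and its support $S'$. Distinct discs satisfy
$$\operatorname{dist}(\Delta_Q,\Delta_{Q'})\ge\max\{\ell(Q),\ell(Q')\}/(2C_2). \tag{5.21}$$

Let $x\in\Delta_Q$. If $r<\ell(Q)/(2C_2)$, then $B(x,r)$ meets no other disc. For larger $r$, each disc $\Delta_{Q'}$ that it meets has $\ell(Q')\le2C_2r$, so that $Q'\subset B(z_Q,Cr)$. In both cases $\mu'(B(x,r))\le Cr^k$.

The reverse bound holds for $r\le C\ell(Q_0)$. It comes from $\Delta_Q$ when $r\le C\ell(Q)$, and otherwise from the discs of an ancestor of $Q$ of size comparable to $r$. So $\mu'$ is $k$-regular, and $\operatorname{diam}S'\asymp\ell(Q_0)$.

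**Step 2** (The measure $\mu'$ satisfies (2.3)). Its coefficient $\beta'(x,r)$ vanishes for $r<\ell(Q)/(2C_2)$. For larger $r$, the mass of each $Q'$ has moved by at most $2C_2\ell(Q')$, so
$$\beta'(x,r)^2\le C\beta(z_Q,Cr)^2+\frac C{r^{k+2}}\sum_{\Delta_{Q'}\cap B(x,r)\ne\emptyset}\ell(Q')^2\mu(Q').$$
The parent of $Q$ lies in $\mathcal T$. By (5.8), the first term therefore has bounded $dr/r$-integral over $\ell(Q)/(2C_2)\le r\le\operatorname{diam}S'$.

Integrate the second term over $x\in B(x_0,\rho)$ and $r\le\rho$. Each $Q'$ contributes at most
$$C\mu(Q')\int_{\ell(Q')/(2C_2)}^\infty\frac{\ell(Q')^2}{r^2}\frac{dr}r\le C\mu(Q'),$$
and only discs contained in $B(x_0,C\rho)$ contribute. This proves (2.3) for $\mu'$, with a uniform constant.

**Step 3** (Counting). Let $\delta'=\delta/(50M)$. Call $Q\in\mathcal T$ *exceptional* if $B(z_Q,11M\ell(Q))$ meets a disc $\Delta_{Q'}$ with $\ell(Q')\ge\delta'\ell(Q)$. Since $Q$ contains cubes of $\mathcal S$, (5.21) forces $\ell(Q')\le C\ell(Q)$. Each $Q'$ thus accounts for at most $C_\delta$ exceptional cubes, each of mass at most $C_\delta\mu(Q')$. Their total mass is at most $C_\delta\mu(Q_0)$.

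Suppose that $Q$ is neither exceptional nor $\delta$-full. Then $S'\cap B(z_Q,11M\ell(Q))$ lies within $\delta'\ell(Q)$ of $S$. Consider the pairs $(x,r)$ with $x\in\Delta_{Q'}$ for some $Q'\subseteq Q$ in $\mathcal S$, and $11M\ell(Q)\le r<22M\ell(Q)$. Each such pair with $r<\operatorname{diam}S'$ is $\delta'$-bad, since an approximating plane would make $Q$ $\delta$-full.

These sets of pairs are disjoint, and each has $d\mu'\,dr/r$-measure $\mu(Q)\log2$. The radii above $\operatorname{diam}S'$ contribute at most $C\mu(Q_0)$ in total. The lemma now follows from (G3). ∎

*Proof of Lemma 5.6.* In this proof, all constants may depend on $\delta$. Let $R_0=(C_2+1)/\delta$. Call $Q$ *flat* if, with $r=R_0\ell(Q)$, the set $S\cap B(z_Q,2r)$ lies within $\delta r$ of a $k$-plane through $z_Q$.

**Step 1** (Flat cubes). Let $Q$ be flat. The span of the first $k+1$ eigenvectors of $\Sigma(z_Q,\delta r)$ contains a unit vector $e$ orthogonal to that plane. Then $(z_Q,r,e)$ is an escape ray of weight
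$$d^{-1}\beta\big(z_Q,(C_2+1)\ell(Q)\big)^2. \tag{5.22}$$

Fix $m_0$ with $2^{m_0}\ge4R_0$, and let $q\ge m_0$. If (5.22) is small enough in terms of $q$, then every descendant $Q'$ between $m_0$ and $q$ generations below $Q$ is flat. Indeed, $B(z_{Q'},4R_0\ell(Q'))$ is contained in the ball of (5.22). The lower mass bound then places $S\cap B(z_{Q'},2R_0\ell(Q'))$ within $\delta R_0\ell(Q')/2$ of the optimal plane.

**Step 2** (A dichotomy). We claim that there is $c>0$ such that, for all $y\in S$ and $\rho\le1$, one of the following holds:

- there is a ball $B(z,r)\subset B(y,\rho)$, with $z\in S$ and $r\ge c\rho$, in which $S$ lies within $\delta r/16$ of a $k$-plane;
- there is an escape ray $(z,r,e)$ of weight at least $c$, with $z\in B(y,\rho)$ and $c\rho\le r\le\rho$.

Otherwise, take counterexamples with $c\to0$ and rescale them so that $y=0$ and $\rho=1$. Along a subsequence, the rescaled measures converge weakly to an $\alpha$-regular measure. Their supports $S_i$ converge locally in the Hausdorff sense to its support $S_\infty$.

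Among the open balls $B\subset B(0,1/2)$ centered on $S_\infty$, choose one for which the affine hull $L$ of $S_\infty\cap B$ has the smallest dimension $j$. If $j\le k$, the first alternative holds for large $i$ with a fixed radius, which is a contradiction.

If $j\ge k+1>\alpha$, then $S_\infty$ has empty interior in $L$. Pick $x\in L\setminus S_\infty$ very close to the center of $B$. Let $z$ be a nearest point of $S_\infty$, and write $x=z+re$ with $\|e\|=1$. Then $B(z,r)\subset B$, and $e$ is parallel to $L$.

Choose $\rho'\in(\delta r/4,\delta r/2)$ such that the limit measure does not charge $\partial B(z,\rho')$. The matrices $\Sigma_i(z,\rho')$ converge. By the minimality of $j$, the range of their limit is the direction of $L$. So the spans of their first $j$ eigenvectors contain unit vectors $e_i\to e$, with $\Sigma_i(z,\rho')\succeq c'e_i\otimes e_i$ for a fixed $c'>0$.

Take $z_i\in S_i$ with $z_i\to z$. Then $B(z,\rho')\subset B(z_i,\delta r)$ for large $i$, and $\operatorname{dist}(z_i+re_i,S_i)\to r$. So $(z_i,r,e_i)$ are escape rays with weights bounded below. This contradiction proves the claim.

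**Step 3** (Counting). Apply the dichotomy in $B(z_Q,\ell(Q)/C_2)$. In the first case, the cube containing $z$ with size in $(r/(8R_0),r/(4R_0)]$ is a flat descendant of $Q$. It lies at most $m_1$ generations below $Q$, for a fixed $m_1$.

Put $q=m_0+m_1$. Take $R$ so large that the following rays are attached to $Q$: the ray of the second case, and the rays of Step 1 for flat cubes at most $m_1$ generations below $Q$. By Step 1, there is then $c_1>0$ such that, whenever $\omega(Q)<c_1$:

- at least one descendant $q$ generations below $Q$ is flat;
- if $Q$ is flat, all these descendants are flat.

Let $\chi_n(y)$ be the indicator that $Q_n(y)$ is not flat. Each such descendant carries at least a fixed fraction $c_2$ of the mass of $Q$. Hence
$$\mathbb E_\mu[\chi_{n+q}\mid\mathcal Q_n]\le(1-c_2)\chi_n+c_1^{-1}\omega(Q_n).$$

We use Lévy's extension of the Borel–Cantelli lemma [22, Theorem 12.15]. It states that, almost surely, a sum of adapted indicators and the sum of their conditional probabilities are either both finite or asymptotically equivalent. Apply it along each residue class modulo $q$. For almost every $y$, we obtain $C_y<\infty$ such that, for all $n$,
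$$\sum_{j\le n}\chi_j\le\Big(1+\frac{c_2}2\Big)\Big((1-c_2)\sum_{j\le n}\chi_j+c_1^{-1}\Omega_n\Big)+C_y .$$
So $\sum_{j\le n}\chi_j\le C\Omega_n+C_y'$. Finally, (5.22) on flat cubes and $\beta^2\le C_0$ on the others give
$$J(y,2^{-n})\le2+C\Omega_n(y)+C\sum_{j\le n}\chi_j(y).$$
The lemma follows. ∎

## 6. Conclusions and perspectives

### 6.1. Conclusions

For Ahlfors regular data of dimension $0<\alpha<d$ and the exact score, the Jones function determines the imitation rate of almost every deterministic trajectory. In this class, the geometric assumption sought in [15] for the $\sqrt t$ law is rectifiability. Its scale-invariant counterpart is uniform rectifiability.

### 6.2. Perspectives

- *Irregular weights.* Assumption A is used throughout, starting with (5.3). We do not determine the exact rate for data with very unequal local masses.
- *Stochastic samplers.* Our theorems concern (2.1) only. It would be interesting to describe how a small viscosity competes with the clock $J$.
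- *Learned scores.* The energy estimate uses both (2.2) and the knowledge of the transported density. We do not know whether Theorem 3.1 persists for approximate scores that satisfy (2.2).

## References

[1] A. Alieva, G. Iyer, A. Novikov, and L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.

[2] J. Azzam and X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part II. *Geom. Funct. Anal.*, 25, 2015.

[3] R. Bañuelos, I. Klemeš, and C. N. Moore. An analogue for harmonic functions of Kolmogorov's law of the iterated logarithm. *Duke Math. J.*, 57, 1988.

[4] U. Biccari, J. Huang, K. Liu, and E. Zuazua. Late-time dynamics of flow matching: distance geometry and learning. arXiv:2611.27653, 2026.

[5] S. Chewi, K. Eichinger, and A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.

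[6] M. Christ. A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.*, 60/61, 1990.

[7] G. David and S. Semmes. *Singular Integrals and Rectifiable Sets in $\mathbb R^n$*. Astérisque 193, 1991.

[8] G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. American Mathematical Society, 1993.

[9] R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1, 1993.

[10] T. Hytönen and A. Kairema. Systems of dyadic cubes in a doubling metric space. *Colloq. Math.*, 126, 2012.

[11] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102, 1990.

[12] Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

[13] G. Lerman and J. T. Whitehouse. Least squares approximations of measures via geometric condition numbers. *Mathematika*, 58, 2012.

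[14] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156, 1986.

[15] K. Liu and E. Zuazua. A PDE perspective on generative diffusion models. Preprint.

[16] N. G. Makarov. On the distortion of boundary sets under conformal mappings. *Proc. London Math. Soc.*, 51, 1985.

[17] D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2327, Springer, 2023.

[18] H. Pajot. Conditions quantitatives de rectifiabilité. *Bull. Soc. Math. France*, 125, 1997.

[19] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

[20] X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part I. *Calc. Var. Partial Differential Equations*, 54, 2015.

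[21] Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2024.

[22] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
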